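\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assump}{Assumptions}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rque}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TC}{T_{\mathrm{C}}}
\newcommand{\Tup}{\hat{T}_{\mathrm{C}}}
\newcommand{\Tdown}{\widetilde{T}_{\mathrm{C}}}
\newcommand{\CC}{\widetilde{C}}

\title{\textbf{A Restart Proof of CUSUM Optimality for Cox Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

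\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to give a short proof of the CUSUM optimality theorem that Chevalier, Hafsi and Ly Vath use to detect changes of liquidity in a limit order book. The theorem concerns a proportional change in the intensity of a sum of Cox processes, under Lorden's criterion with delay and false alarms counted in events. We restart the CUSUM at a suitable level after each alarm, and count the alarms that precede a competing rule. This treats increases and decreases together, and needs no run-length formula, delay equation or optimal stopping problem. We also clarify the scope of the statement. The likelihood ratio through which it is formulated is a martingale only if no simultaneous jumps occur. Our proof covers that model, and it also covers simultaneous jumps with a fixed size distribution, given their correct likelihood ratio. Counterexamples show that optimality fails if arbitrary simultaneous jumps are specified by their intensities alone, or if stopping is forced at a finite horizon.
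\end{abstract}

\noindent{\small\textbf{Keywords:} Quickest Detection, CUSUM, Lorden's Criterion, Cox Processes, Simultaneous Jumps, Wald's Identity.}

\section{Introduction}

A trade-through is an order that exhausts one or more price levels of a limit order book. The rate of such events reflects the liquidity of the asset, and Muni Toke and Pomponio \cite{MTP} model them by Hawkes processes. Chevalier, Hafsi and Ly Vath \cite{CHL} identify liquidity regimes by detecting the time at which this rate is multiplied by a known factor $\rho\neq1$. Their main result, Theorems 3.3 and 3.4 of \cite{CHL}, is that the CUSUM rule minimizes the worst-case expected number of events between the change and the alarm, subject to a lower bound on the expected number of events before a false alarm.

The CUSUM rule is due to Page \cite{Page} and the minimax criterion to Lorden \cite{Lorden}. Moustakides \cite{M86} proves exact optimality for independent observations by bounding the delay from below and solving a Markovian optimal stopping problem. Ritov \cite{Ritov} gives another proof, in which the rule is shown to be Bayes against a randomized change time. Moustakides \cite{M04} treats It\^o processes. For Cox processes with unit jumps, the theorem is due to El Karoui, Loisel and Salhi \cite{ELS}. They compute the performance of the rule through delay differential equations and scale functions, analyse $\rho<1$ and $\rho>1$ separately, and use a discontinuous local time in the second case. Figueroa-L\'opez and \'Olafsson \cite{FLO} cover L\'evy processes by adapting \cite{M86} to a grid and letting the mesh tend to zero. The argument of \cite{CHL} perturbs the jump times and passes to the limit in an inequality of \cite{ELS}.

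This paper gives a direct proof. We keep the CUSUM running after its alarm, resetting it each time to a fixed level $a$, and we let $n$ be the number of alarms raised before a competing rule stops. Wald's identity expresses the run length of the competitor in terms of $\E n$. Comparing delays from the record lows of the likelihood ratio gives an inequality for $\E n$. When $a$ nearly maximizes a certain ratio, eliminating $\E n$ gives the theorem. The performance of the CUSUM is never computed, and no earlier optimality theorem is used. The only tools are Girsanov's theorem, time rescaling and optional sampling.

Several ingredients have precedents. Averaging over record lows is a form of the lower-bound device of \cite{M86,M04,ELS}, and is close to Ritov's randomization. Starting a chart above its floor is the head start of Lucas and Crosier \cite{LC}. Charts that continue after an alarm are studied by Lau and Gandy \cite{LG}, who take the classical optimality theorem as an input. Singling out the state with the best ratio, and restarting in a given state, are ideas from the theory of the Gittins index; see Tsitsiklis \cite{Tsi} and Katehakis and Veinott \cite{KV}. Our contribution is to combine these so that the optimal stopping step disappears.

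Two features of the statement in \cite{CHL} require care. It is announced for simultaneous jumps, but the density that defines its post-change law excludes them (Proposition \ref{prop:simple}). It is also announced for a finite horizon, but it is false if the rule must stop at that horizon. We prove the theorem for the post-change law defined in \cite{CHL}, for every $\rho\ne1$ and every threshold, when observation can continue indefinitely. The same proof handles simultaneous jumps with a fixed size distribution, which gives a stochastic-intensity counterpart of the compound Poisson case of \cite{FLO}.

Section \ref{sec:model} sets up the model. Section \ref{sec:cusum} states the run-length formulas and the optimality theorem. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. The two theorems are proved in the appendix.

\section{Modelling Simultaneous Jumps and the Disorder}\label{sec:model}

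We work on a probability space with a right-continuous filtration $(\F_t)_{t\ge0}$, which may carry side information. The probability $\Pp$, with expectation $\E$, describes the absence of disorder. Let $N^1,\dots,N^D$ be non-explosive counting processes starting from $0$, each with unit jumps, with intensities $\lambda^1,\dots,\lambda^D$. Different components may jump together. Put
\[
N=\sum_{i=1}^D N^i,\qquad \lambda=\sum_{i=1}^D\lambda^i,\qquad \Lambda(t)=\int_0^t\lambda(s)\,\dd s .
\]
Let $K^j(t)$ be the number of jumps of $N$ of size $j$ up to time $t$, so that $N=\sum_j jK^j$.

\begin{assump}\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] $\Lambda(\infty)=\infty$ almost surely.
\item[(ii)] $K^j$ has compensator $\nu_j\Lambda$, for constants $\nu_1,\dots,\nu_D\ge0$.
\item[(iii)] For a disorder at time $\theta\geq 0$, the law $\Pp_\theta$ has density $L(t)/L(t\wedge\theta)$ with respect to $\Pp$ on each $\F_t$, where
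\[
L(t)=\prod_{j=1}^D\rho_j^{K^j(t)}e^{-(\rho_j-1)\nu_j\Lambda(t)} .
\]
The $\rho_j$ are positive constants, and $\nu_j(\rho_j-1)\ne0$ for some $j$.
\end{enumerate}
\end{assump}

Condition (i) holds, for example, for a Hawkes process whose baseline is bounded away from zero. Condition (ii) says that the size of each jump has a fixed distribution, and it implies $\sum_j j\nu_j=1$. By (iii), $L$ is a positive $\Pp$-martingale. We write $\E^\theta$ for expectation under $\Pp_\theta$.

We use two standard results on point processes; see Br\'emaud \cite[Chapters II and VI]{Bremaud}.
\begin{itemize}
\item \emph{Girsanov's theorem.} Under $\Pp_\theta$, the intensity of $K^j$ after $\theta$ is $\rho_j\nu_j\lambda$. The intensity of $N$ is therefore $\bar\rho\lambda$, where $\bar\rho=\sum_j j\rho_j\nu_j$.
\item \emph{Time rescaling.} Under $\Pp$, for every finite stopping time $\sigma$, there are independent Poisson processes $\Pi^j$ of rates $\nu_j$, independent of $\F_\sigma$, such that $K^j(t)-K^j(\sigma)=\Pi^j(\Lambda(t)-\Lambda(\sigma))$ for $t\ge\sigma$.
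\end{itemize}

The model of \cite[equations (10)--(11)]{CHL} is the following one, with (i) made explicit.

\begin{defi}[Proportional model]\label{def:prop}
Let $\rho>0$, $\rho\ne1$, $\beta=(\rho-1)/\log\rho$ and $U=N-\beta\Lambda$. In the proportional model, $\Lambda(\infty)=\infty$ and $\Pp_\theta$ has density $\rho^{U(t)-U(t\wedge\theta)}$ on each $\F_t$. No condition is imposed on common jumps.
\end{defi}

\begin{prop}\label{prop:simple}
If $\rho^U$ is a local martingale, then almost surely all jumps of $N$ have size one. Hence the proportional model satisfies Assumptions \ref{ass}, with $\nu_1=1$, $\rho_1=\rho$ and $L=\rho^U$.
\end{prop}

\begin{proof}
Since $\rho^U=\rho^Ne^{-(\rho-1)\Lambda}$, we have pathwise
\[
\rho^{U(t)}=1+(\rho-1)\int_0^t\rho^{U(s^-)}\,\dd(N-\Lambda)(s)
+\sum_{s\le t}\rho^{U(s^-)}\Big(\rho^{\Delta N(s)}-1-(\rho-1)\Delta N(s)\Big).
\]
The integral is a local martingale, so the sum is one too. By Bernoulli's inequality its terms are non-negative, and positive when $\Delta N(s)\ge2$. A non-negative local martingale starting from zero vanishes.
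\end{proof}

\section{Sequential Detection: Optimality of the CUSUM Scheme}\label{sec:cusum}

The detection problem of \cite[equation (15)]{CHL} is to minimize, over stopping times $\tau$,
\begin{equation}\label{eq:problem}
\CC(\tau)=\sup_{\theta\ge0}\ \operatorname{ess\,sup}\ \E^\theta\big[(N(\tau)-N(\theta))^+\,\big|\,\F_\theta\big]
\qquad\text{subject to}\qquad \E N(\tau)\ge\pi .
\end{equation}

\begin{defi}
For a threshold $h>1$, the CUSUM process and its stopping time are
\[
S(t)=L(t)\sup_{s\le t}\frac1{L(s)},\qquad \TC=\inf\{t\ge0:S(t)>h\}.
\]
For $m>0$, the reflected processes and stopping times of \cite{CHL} are
\begin{align*}
\hat U(t)&=U(t)-\inf_{s\le t}U(s), & \Tup&=\inf\{t:\hat U(t)>m\} &&\text{if }\rho>1,\\
\widetilde U(t)&=\sup_{s\le t}U(s)-U(t), & \Tdown&=\inf\{t:\widetilde U(t)>m\} &&\text{if }\rho<1 .
\end{align*}
\end{defi}

The threshold is calibrated through the Average Run Length. We recall the formulas of \cite{ELS}, which appear as Theorems 3.1 and 3.2 in \cite{CHL}. They play no part in the proof of optimality. Set $W=V=0$ on $(-\infty,0)$ and, for $x\ge0$,
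\[
W(x)=\frac1\beta\sum_{k=0}^{\lfloor x\rfloor}\frac{(-1)^k}{k!}\Big(\frac{x-k}\beta\Big)^ke^{(x-k)/\beta},
\qquad V(x)=\int_0^xW(z)\,\dd z .
\]
We write $W'$ for the right derivative of $W$.

\begin{theo}[Average Run Length]\label{thm:arl}
In the proportional model, with the reflected process started from $y\in[0,m]$,
\begin{align*}
\E_yN(\Tdown)&=V(m)-V(y)&&\text{if }\rho<1,\\
\E_yN(\Tup)&=\frac{W(m)}{W'(m)}\,W(m-y)-V(m-y)&&\text{if }\rho>1.
\end{align*}
\end{theo}
\begin{proof}
See Appendix \ref{app:arl}.
\end{proof}

The next theorem says that any gain in delay over the CUSUM costs at least a proportional amount of run length.

\begin{theo}[Optimality]\label{thm:main}
Under Assumptions \ref{ass}, let $h>1$. Then $\E N(\TC)$ and $\CC(\TC)$ are finite, and every stopping time $\tau$ with $\CC(\tau)<\CC(\TC)$ satisfies
\[
\E N(\tau)\le \E N(\TC)-\frac{\CC(\TC)-\CC(\tau)}{\bar\rho\,h}.
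\]
In particular, $\TC$ solves \eqref{eq:problem} for $\pi=\E N(\TC)$.
\end{theo}
\begin{proof}
See Appendices \ref{app:lemmas} and \ref{app:main}.
\end{proof}

\begin{coro}[Theorems 3.3 and 3.4 of \cite{CHL}]\label{cor:source}
In the proportional model, let $m>0$. If $\rho<1$, then $\Tdown$ solves \eqref{eq:problem} for $\pi=\E N(\Tdown)$. If $\rho>1$, then $\Tup$ solves \eqref{eq:problem} for $\pi=\E N(\Tup)$.
\end{coro}
\begin{proof}
By Proposition \ref{prop:simple}, Theorem \ref{thm:main} applies with $L=\rho^U$. We have $S=\rho^{-\widetilde U}$ if $\rho<1$ and $S=\rho^{\hat U}$ if $\rho>1$. Take $h=e^{m|\log\rho|}$.
\end{proof}

\begin{rque}[Simultaneous jumps]\label{rq:batch}
When jumps of size at least two do occur, Theorem \ref{thm:main} has two useful special cases.

If all rates are multiplied by $\rho$, then $L=\rho^{K-\beta\nu\Lambda}$ with $K=\sum_jK^j$ and $\nu=\sum_j\nu_j$. The optimal statistic counts each group of simultaneous events once, although \eqref{eq:problem} counts every event.

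The statistic $U$ of \cite{CHL} is optimal against a different change. The map $r\mapsto\sum_j\nu_j\int_0^jr^s\,\dd s$ increases continuously from $0$ to $\infty$ and equals $1$ at $r=1$. It therefore takes the value $\beta=\int_0^1\rho^s\,\dd s$ at a unique $r$, on the same side of $1$ as $\rho$. If Assumptions \ref{ass} hold with $\rho_j=r^j$, then $L=r^U$, so $\Tup$ (for $\rho>1$) or $\Tdown$ (for $\rho<1$) is optimal.
\end{rque}

\begin{rque}[The horizon]
The theorems of \cite{CHL} take the infimum defining the alarm over $t\le T$, with $\inf\emptyset=+\infty$. Such a rule equals either $\TC$ or $+\infty$. If it is almost surely finite, Corollary \ref{cor:source} applies. Otherwise its run length is $\pi=\infty$, and Theorem \ref{thm:main} gives $\CC(\tau)\ge\CC(\TC)$ for every admissible $\tau$ and every $h$. In the notation of the proof of Lemma \ref{lem:chart}, $\CC(\TC)=\bar\rho\,\E\int_0^{\zeta_1}\ell(u)\,\dd u$. This tends to infinity with $h$, since $\zeta_1\uparrow\infty$ and $\E\ell(u)=1$. All admissible rules then have infinite delay, and the assertion holds trivially. A forced stop at $T$ is treated in Section \ref{sec:horizon}.
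\end{rque}

\section{Counterexamples}\label{sec:examples}

We now show that two broader readings of the theorem are false. Both examples use a fair coin that is observed at time $0$.

\subsection{Simultaneous jumps specified by intensities alone}

Suppose that we drop the density in Definition \ref{def:prop} and ask only that each $\lambda^i$ be multiplied by $\rho$ after $\theta$. Take $D=2$. On heads, let $N^1$ and $N^2$ be independent Poisson processes. On tails, let $N^1=N^2$ be a single Poisson process. All rates are $1$ before $\theta$ and $\rho$ afterwards.

Let $\rho>1$ and $m<1$. Then $\Tup$ is the first jump time, so $\E N(\Tup)=3/2$ and $\CC(\Tup)=2$. (The formula of Theorem \ref{thm:arl} would give run length $1$.) The rule $\tau=t_0\wedge\inf\{t:N(t)\ge2\}$ has $\CC(\tau)\le2(1-e^{-2\rho t_0})<2$, and $\E N(\tau)>3/2$ for large $t_0$. Thus $\Tup$ is not optimal.

Let $\rho<1$ and $m<1$. Consider the rule that stops as soon as a period of length $w_1$ (on heads) or $w_2$ (on tails) has passed without a jump. A Poisson process of rate $b$ makes on average $e^{bw}-1$ jumps before its first gap of length $w$. The run length and the criterion of this rule are therefore
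\[
\tfrac12(e^{2w_1}-1)+(e^{w_2}-1)\qquad\text{and}\qquad\max\big\{e^{2\rho w_1}-1,\ 2(e^{\rho w_2}-1)\big\}.
\]
The rule $\Tdown$ is the case $w_1=w_2=m/(2\beta)$, where the first entry of the maximum is strictly larger than the second. Increasing $w_2$ slightly, and decreasing $w_1$ by much less, strictly improves both quantities.

\subsection{A forced stop at a finite horizon}\label{sec:horizon}

Take $D=1$ and any $\rho\ne1$ and $m>0$. Let $\zeta$ be the CUSUM time for a unit-rate Poisson process, and let $s_0=\operatorname{ess\,inf}\zeta$. For the rule $\zeta\wedge s$ the worst change time is $0$, so its run length and criterion are
\[
F(s)=\E(\zeta\wedge s),\qquad G(s)=\rho\,\E\int_0^{\zeta\wedge s}L(t)\,\dd t .
\]
Both functions are continuous, and they are strictly increasing because $\zeta$ is unbounded. Also $G(s_0)=\rho s_0$, and $F(s)<s$ for $s>s_0$. Choose $s_0<p<q$ with $\rho p<G(q)$.

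Now let the intensity be $p$ on heads and $q$ on tails, with horizon $T=1$. The truncated CUSUM has run length $(F(p)+F(q))/2$ and criterion $G(q)$. Consider instead the rule that waits until time $1$ on heads, and truncates the CUSUM at $1-\epsilon$ on tails. It has run length $(p+F(q-q\epsilon))/2$ and criterion $\max\{\rho p,G(q-q\epsilon)\}$. For small $\epsilon>0$, both are strictly better. Setting the intensity to zero after time $1$ shows that Assumption \ref{ass}(i) cannot be omitted.

\section{Conclusion and discussion}\label{sec:conclusion}

CUSUM optimality for Cox processes follows from two relations for the number of alarms of a restarted chart, namely \eqref{eq:wald} and \eqref{eq:key} below. Neither depends on how the chart crosses its threshold. This is why increases, decreases and simultaneous jumps need no separate treatment.

For trades-through, the result also identifies the statistic to monitor. If the depth of a trade-through has a fixed distribution and only the arrival rate changes, the CUSUM that counts each trade-through once, whatever its depth, is optimal. We do not determine the optimal rule when the depth distribution varies in time or when stopping is forced at a finite horizon.

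\appendix
\section{Appendix: Proofs of the results of Section \ref{sec:cusum}}

\subsection{Two preliminary lemmas}\label{app:lemmas}

We first express the problem under $\Pp$ alone. Since $\Lambda$ compensates $N$, we have $\E N(\tau)=\E\Lambda(\tau)$ for every stopping time $\tau$. Put
\[
d(\tau)=\CC(\tau)/\bar\rho,\qquad I(s,t)=\int_s^tL\,\dd\Lambda\quad(s\le t),\qquad I(s,t)=0\quad(s>t).
\]

\begin{lemma}\label{lem:delay}
The number $d(\tau)$ is the least $d\in[0,\infty]$ such that $\E[I(\theta,\tau)\mid\F_\theta]\le d\,L(\theta)$ almost surely, for every $\theta\ge0$. If $\tau$ and $d(\tau)$ are finite, then for every stopping time $\gamma$,
\begin{equation}\label{eq:lorden}
\E\,I(\gamma,\tau)\le d(\tau)\,\E[L(\gamma);\,\gamma\le\tau].
\end{equation}
\end{lemma}

\begin{proof}
Girsanov's theorem and Bayes' formula give the first assertion:
\[
\E^\theta[(N(\tau)-N(\theta))^+\mid\F_\theta]
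=\bar\rho\int_\theta^\infty\E^\theta[\lambda(t)\one_{\{t<\tau\}}\mid\F_\theta]\,\dd t
=\frac{\bar\rho}{L(\theta)}\,\E[I(\theta,\tau)\mid\F_\theta].
\]
For the second, let $\gamma^{(k)}=2^{-k}(\lfloor2^k\gamma\rfloor+1)$. The event $\{\gamma\le\tau,\ \gamma^{(k)}=\theta\}$ belongs to $\F_\theta$. Summing over the values $\theta$ of $\gamma^{(k)}$, and applying optional sampling to the positive martingale $L$, we get
\[
\E\,I(\gamma^{(k)},\tau)\le d(\tau)\,\E[L(\gamma^{(k)});\,\gamma\le\tau]\le d(\tau)\,\E[L(\gamma);\,\gamma\le\tau].
\]
Since $\gamma^{(k)}\downarrow\gamma$, monotone convergence gives \eqref{eq:lorden}.
\end{proof}

Next we allow the CUSUM to start at any time and level. For a finite stopping time $\sigma$ and an $\F_\sigma$-measurable $x\ge1$, define the \emph{chart} started at $(\sigma,x)$ and its alarm time by
\[
Z^{\sigma,x}(t)=L(t)\max\Big\{\frac{x}{L(\sigma)},\ \sup_{\sigma\le s\le t}\frac1{L(s)}\Big\},\qquad
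T^{\sigma,x}=\inf\{t\ge\sigma:Z^{\sigma,x}(t)>h\}.
\]
Thus $S=Z^{0,1}$. A chart is non-decreasing in $x$, and restarting it from its current value does not change it.

\begin{lemma}\label{lem:chart}
The times $T^{\sigma,x}$ are finite. There are non-increasing functions $f,g:[1,\infty)\to[0,\infty)$, with $xg(x)\le hf(x)$, such that
\begin{equation}\label{eq:fg}
\E[\Lambda(T^{\sigma,x})-\Lambda(\sigma)\mid\F_\sigma]=f(x),\qquad
\E[I(\sigma,T^{\sigma,x})\mid\F_\sigma]=L(\sigma)\,g(x).
\end{equation}
For constant $x$, the variable $\Lambda(T^{\sigma,x})-\Lambda(\sigma)$ is independent of $\F_\sigma$, and its law does not depend on $\sigma$. Moreover, $\E N(\TC)=f(1)$ and $d(\TC)=g(1)$.
\end{lemma}

\begin{proof}
By time rescaling, $L(t)=L(\sigma)\,\ell(\Lambda(t)-\Lambda(\sigma))$ for $t\ge\sigma$, where
\[
\ell(u)=\prod_j\rho_j^{\Pi^j(u)}e^{-(\rho_j-1)\nu_ju}
\]
is independent of $\F_\sigma$ and has a fixed law. Let $\zeta_x=\inf\{u\ge 0:\ell(u)\max\{x,\sup_{v\le u}1/\ell(v)\}>h\}$, which is non-increasing in $x$.

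The variable $\ell(1)$ has mean one and is not constant, so $\Pp(\ell(b)>h)>0$ for some integer $b$. The ratios $\ell(kb)/\ell(kb-b)$ are i.i.d., and $\zeta_1\le kb$ if the $k$-th ratio exceeds $h$. Hence $\E\zeta_1<\infty$.

Since $\Lambda$ is continuous and tends to infinity, $T^{\sigma,x}$ is finite, $\Lambda(T^{\sigma,x})-\Lambda(\sigma)=\zeta_x$, and $I(\sigma,T^{\sigma,x})=L(\sigma)\int_0^{\zeta_x}\ell(u)\,\dd u$. This proves \eqref{eq:fg} with
\[
f(x)=\E\zeta_x,\qquad g(x)=\E\int_0^{\zeta_x}\ell(u)\,\dd u .
\]
Before $\zeta_x$ we have $x\ell\le h$, so $xg(x)\le hf(x)$.

Finally, $\E N(\TC)=\E\Lambda(T^{0,1})=f(1)$. On $\{\theta<\TC\}$ we have $\TC=T^{\theta,S(\theta)}$. Hence $\E[I(\theta,\TC)\mid\F_\theta]\le L(\theta)g(1)$, with equality at $\theta=0$, and $d(\TC)=g(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:arl}}\label{app:arl}

This subsection is not used in Appendix \ref{app:main}. The function $W$ is continuous on $[0,\infty)$, with $W(0)=1/\beta$. Termwise differentiation, followed by integration, gives for $x\ge0$
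\begin{equation}\label{eq:W}
\beta W'(x)=W(x)-W(x-1),\qquad \beta W(x)=1+V(x)-V(x-1).
\end{equation}
We have $W'>0$ on $[0,\infty)$. Otherwise $W$ would be positive and strictly increasing up to the first point where $W'\le0$, contradicting the first identity at that point.

Let $\Phi(y)$ be the right-hand side of the formula to be proved, and let $Y$ be the reflected process. If $\rho<1$, then $Y$ rises at rate $\beta\lambda$ and jumps from $y$ to $(y-1)^+$. By \eqref{eq:W},
\[
\beta\Phi'(y)+\Phi((y-1)^+)-\Phi(y)=-1,\qquad 0\le y\le m .
\]
If $\rho>1$, then $Y$ jumps from $y$ to $y+1$, and falls at rate $\beta\lambda$ while it is positive. The derivative $\Phi'(y)=W(m-y)-W'(m-y)W(m)/W'(m)$ vanishes at $0$, and \eqref{eq:W} gives
\[
-\beta\Phi'(y)\one_{\{y>0\}}+\Phi(y+1)-\Phi(y)=-1,\qquad0\le y\le m .
\]
In both cases $\Phi$ is continuous and piecewise $C^1$ on $[0,m]$, so $\Phi(Y)+\Lambda$, stopped at the alarm, is a local martingale. At the alarm, $Y=m$ in the first case and $Y>m$ in the second, so $\Phi(Y)=0$. Since $\Phi(Y)$ is bounded up to that time, optional stopping shows that the expectation of $\Lambda$, and hence of $N$, at the alarm is $\Phi(y)$. \qed

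\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Finiteness is part of Lemma \ref{lem:chart}. Suppose that $d(\tau)\le g(1)-\delta$ with $\delta>0$. Then $f(1)\ge g(1)/h>0$, and we may set
\[
c=\sup\Big\{\frac{xg(x)}{f(x)}:\ x\ge1,\ f(x)>0\Big\}\in(0,h].
\]
Thus $xg(x)\le cf(x)$ for all $x\ge1$. It suffices to prove that
\begin{equation}\label{eq:goal}
\delta+c\,\big(\E\Lambda(\tau)-f(1)\big)\le0 .
\end{equation}
Stopping earlier does not increase $d$. Replacing $\tau$ by $\tau\wedge\inf\{t:N(t)+\Lambda(t)\ge q\}$ and letting $q\to\infty$, we may assume that $\tau$ is finite and that $\Lambda(\tau)$ and $S(\tau)$ are bounded.

\medskip\noindent\textbf{Step 1: restart the chart.}
Fix $a$ with $f(a)>0$; necessarily $a\le h$. Put $T_1=\TC$ and $T_{k+1}=T^{T_k,a}$. The increments $\Lambda(T_{k+1})-\Lambda(T_k)$ are i.i.d.\ with mean $f(a)>0$, so $T_k\to\infty$. Define
\[
Z=S\ \text{ on }[0,T_1),\qquad Z=Z^{T_k,a}\ \text{ on }[T_k,T_{k+1}),\quad k\ge1.
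\]
For a finite stopping time $\sigma$, let $\sigma^+$ be the first $T_k$ strictly after $\sigma$. Then $\sigma^+=T^{\sigma,Z(\sigma)}$, so \eqref{eq:fg} applies between $\sigma$ and $\sigma^+$, with $x=Z(\sigma)$.

Let $n=\#\{k\ge1:T_k\le\tau\}$, so that $\tau^+=T_{n+1}$ and $\{k\le n\}\in\F_{T_k}$. We compute $\E\Lambda(\tau^+)$ in two ways, cutting once at $\tau$ and once at the times $T_k$:
\begin{equation}\label{eq:wald}
\E\Lambda(\tau)+\E f(Z(\tau))=f(1)+f(a)\,\E n .
\end{equation}

We also need to compare $Z$ with $S$. By right-continuity, a chart is at least $h$ at its alarm. If $S(T_k)\ge h$, then $S\ge Z^{T_k,a}$ from $T_k$ onwards, and so $S(T_{k+1})\ge h$. By induction,
\begin{equation}\label{eq:dom}
S(T_k)\ge h\quad\text{for all }k\ge1,\qquad\text{and}\qquad1\le Z\le S .
\end{equation}

\medskip\noindent\textbf{Step 2: compare delays from the record lows of $L$.}
For $u>0$, let $\gamma=\gamma_u=\inf\{t\ge 0:1/L(t)>u\}$. If $\gamma$ is finite, then $1/L(\gamma)\ge u\ge1/L(s)$ for $s<\gamma$, so $S(\gamma)=1$. By \eqref{eq:dom}, $Z(\gamma)=1$ and $\gamma$ is none of the $T_k$. On $\{\gamma\le\tau\}$, cutting $I(\gamma,\tau^+)$ in the same two ways gives
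\[
I(\gamma,\gamma^+)+\sum_{k=1}^n\one_{\{\gamma\le T_k\}}I(T_k,T_{k+1})=I(\gamma,\tau)+I(\tau,\tau^+).
\]
Take expectations on this event. By \eqref{eq:fg} at $\gamma\wedge\tau$, the first term on the left contributes $g(1)\,\E[L(\gamma);\gamma\le\tau]$, which is finite. By \eqref{eq:lorden}, the first term on the right contributes at most $(g(1)-\delta)\,\E[L(\gamma);\gamma\le\tau]$. The sum vanishes outside the event. Therefore
\[
\delta\,\E[L(\gamma_u);\gamma_u\le\tau]+\E\sum_{k=1}^n\one_{\{\gamma_u\le T_k\}}I(T_k,T_{k+1})
\le\E\big[\one_{\{\gamma_u\le\tau\}}I(\tau,\tau^+)\big].
\]
Now integrate over $u>0$. We have $\gamma_u=0$ for $u<1$, and $\int_0^\infty\one_{\{\gamma_u\le t\}}\dd u=\sup_{s\le t}1/L(s)=S(t)/L(t)$. By Tonelli's theorem,
\begin{equation}\label{eq:withS}
\delta+\E\sum_{k=1}^n\frac{S(T_k)}{L(T_k)}\,I(T_k,T_{k+1})\le\E\Big[\frac{S(\tau)}{L(\tau)}\,I(\tau,\tau^+)\Big].
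\end{equation}
The right-hand side equals $\E[S(\tau)g(Z(\tau))]$, so both sides are finite.

\medskip\noindent\textbf{Step 3: replace $S$ by $Z$.}
The process $X=(S-Z)/L$ is non-negative and vanishes before $T_1$. On $[T_k,T_{k+1})$ it equals
\[
\max\Big\{\frac{S(T_k)}{L(T_k)},M(t)\Big\}-\max\Big\{\frac{a}{L(T_k)},M(t)\Big\},\qquad M(t)=\sup_{T_k\le s\le t}\frac1{L(s)} .
\]
This is non-increasing in $t$, because $M$ is non-decreasing and $S(T_k)\ge a$. It follows that
\[
X(\tau)\,I(\tau,\tau^+)\le\sum_{k=1}^nX(T_k)\,I(T_k,T_{k+1}),
\]
since the left-hand side is zero if $n=0$, and is at most the last term otherwise. Subtracting these terms from the corresponding sides of \eqref{eq:withS} shows that \eqref{eq:withS} remains true with $Z$ in place of $S$. As $Z(T_k)=a$, \eqref{eq:fg} now gives
\begin{equation}\label{eq:key}
\delta+a\,g(a)\,\E n\ \le\ \E\big[Z(\tau)\,g(Z(\tau))\big]\ \le\ c\,\E f(Z(\tau)).
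\end{equation}

\medskip\noindent\textbf{Step 4: choose the restart level.}
Put $c_a=ag(a)/f(a)\le c$. Eliminating $\E n$ between \eqref{eq:wald} and \eqref{eq:key} gives
\[
\delta+c_a\big(\E\Lambda(\tau)-f(1)\big)\le(c-c_a)\,\E f(Z(\tau))\le(c-c_a)\,f(1).
\]
The two outer expressions depend on $a$ only through $c_a$. Choosing levels $a$ with $c_a\to c$ proves \eqref{eq:goal}, and hence the theorem. \qed

\end{document}
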